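# Sampling through Random Walks: Worst-Case Mixing Times for Bounded Densities

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper studies the following question. Let $f$ be a bounded probability density on a bounded region $S\subset\mathbb R^n$, $n\ge3$, and let $F$ be the corresponding distribution. How many steps does a hit-and-run walk need to come close to $F$, if nothing is assumed about the shape of $S$ or the regularity of $f$?

Convergence was proved for uniform $f$ in [Smith, 1984], and for continuous $f$ bounded away from zero and infinity in [Romeijn & Smith, 1989, Theorems 2.5–2.7]; see also [Bélisle et al., 1993]. The rates in this generality that we know of come from a uniform lower bound on the transition density, which [Kaufman & Smith, 1998] optimize over the direction distribution. With uniform directions, this argument never gives a time scale below $n2^{n-1}$ (see section 2.2).

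Polynomial bounds are known under structural assumptions. These include convex regions [Lovász, 1999], [Chen & Eldan, 2026], [Kook & Vempala, 2026], log-concave densities [Lovász & Vempala, 2006], and smooth measure-preserving images of convex bodies [Abbasi-Yadkori et al., 2016]. For a different walk, [Vempala & Wibisono, 2026] assume a Poincaré inequality and a volume growth condition. None of these results covers a general open region, which may be disconnected.

We will determine the worst case up to polynomial factors. Suppose that $S$ lies in the unit ball $B$ and that $f\le M/\mathrm{vol}(B)$, where $M>1$. Let $t(y)$ be the number for which the cap $\{x\in B: x_1>t(y)\}$ has volume $y\,\mathrm{vol}(B)$, and put

$$\Gamma(M,s)=\left(\frac{1+t(s/M)}{1-t((1-s)/M)}\right)^{(n+1)/2},\qquad 0\le s\le \tfrac12 .$$

Consider the worst-case number of steps needed to reach total variation distance $\varepsilon\le1/4$. If the initial distribution is at most $WF$, with $W\ge2$, this number is $\Gamma(M,\varepsilon/(W-1))$. If the initial point is arbitrary, it is $\Gamma(M,0)$. Both statements hold up to factors polynomial in $n$, $\log(1/\varepsilon)$ and, in the first case, $\log W$ (Theorem 3.7). For fixed $M,W,\varepsilon$ the two answers are

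$$e^{\alpha\sqrt n}\,n^{O(1)}\qquad\text{and}\qquad 2^{n/2}e^{\alpha'\sqrt n}\,n^{O(1)},$$

with explicit constants $\alpha>0$ and $\alpha'$. Thus the classical factor $2^n$ becomes subexponential in the first case, and its exponent is halved in the second. If the ball is replaced by an isotropic convex body, the worst case over all such bodies, for fixed $M,W,\varepsilon$, is $\exp(n^{2/3+o(1)})$.

These results describe the walks themselves. They do not say that the walks outperform rejection sampling from the enclosing body, which takes $M$ trials on average. Walks on the boundary of a polytope are not treated.

The paper is organized as follows. Section 2 defines the class of walks and gives a convergence criterion that does not need a uniform lower bound on the transition density. Section 3 treats regions inside a ball, and section 4 regions inside a convex body.

## 2 Random Walks

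### 2.1 The general class

All sets and functions are Borel. We write $f_{max}=\sup f$, $r_S$ for the diameter of $S$, and $C_d$ for the surface area of the unit sphere in $\mathbb R^d$. The notation $a\lesssim b$ means that $a/b$ is bounded by an absolute constant.

A *Random Walk for $f$* is a Markov chain on $S$ with stationary distribution $F$ whose kernel $P$ satisfies

$$P(x,A)\ \ge\ \int_A\frac{f(y)}{C_n\,r_S\,f_{max}\,\|x-y\|^{n-1}}\,dy\qquad\text{for all }x\in S,\ A\subseteq S. \tag{1}$$

Reversibility is not required. A *line walk for $f$* is a Markov chain with stationary distribution $F$ whose steps have the following form.

*Step 1:* Draw a direction uniformly from the unit sphere.

*Step 2:* Move, by any rule, to a point of $S$ on the line through the current point in that direction.

Our upper bounds hold for all Random Walks, and our lower bounds for all line walks.

We put $d_{TV}(\mu,F)=\sup_A|\mu(A)-F(A)|$. A distribution $\mu$ is *$W$-warm* if $\mu\le WF$. By stationarity, $\mu P^k$ is then $W$-warm for every $k$. The stationary flow from $A'$ to $A$ is

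$$Q(A',A)=\int_{A'}P(x,A)f(x)\,dx .$$

### 2.2 Examples

Let $S$ be open and $f>0$ on $S$. The following two reversible line walks are taken from [Romeijn & Smith, 1989].

*Random Walk 1* draws the next point from the density proportional to $f$ on the chosen line. Its transition density is

$$p_1(y|x)=\frac{2f(y)}{C_n\|x-y\|^{n-1}I(x,y)},$$

where $I(x,y)\le r_Sf_{max}$ is the integral of $f$ over the line through $x$ and $y$.

*Random Walk 2* proposes a uniform point $y$ of the shortest segment containing the intersection of $S$ with the line. It accepts $y$ with probability $\beta(y|x)$, which is zero for $y\notin S$. If $d(x,y)\le r_S$ is the length of the segment, then for $y\ne x$

$$p_2(y|x)=\frac{2\beta(y|x)}{C_n\|x-y\|^{n-1}d(x,y)} .$$

We allow the three choices $f(y)/f_{max}$, $f(y)/(f(x)+f(y))$ and $\min\{1,f(y)/f(x)\}$ for $\beta$. Each is at least $f(y)/(2f_{max})$. Hence both walks satisfy (1).

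The classical argument replaces $\|x-y\|$ by $r_S$. For Random Walk 1 this gives $P(x,\cdot)\ge\delta F$, and hence the rate $(1-\delta)^k$, where $1/\delta=C_nr_S^nf_{max}/2$. Since $f_{max}\ge1/\mathrm{vol}(S)$, the isodiametric inequality shows that $1/\delta\ge n2^{n-1}$ for every $S$ and $f$. For $r_S=2$ and $f_{max}=M/\mathrm{vol}(B)$ we have $1/\delta=n2^{n-1}M$.

### 2.3 Rate of convergence

The next theorem asks only for flow into a set from any set almost as large as its complement. Its proof combines the induction of [Lovász & Simonovits, 1993] with the evolving sets of [Morris & Peres, 2005]. Conditions of this kind were used in [Kannan et al., 2006] and [Montenegro, 2006] to avoid the square lost in Cheeger's inequality, and we need them for the same reason.

**Theorem 2.1** *Let $P$ be a Markov kernel with stationary density $f$. Let $0\le s\le1/2$, $0<\eta\le1$, $\varphi>0$ and $W\ge2$. Suppose that*

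$$Q(A',A)\ge\varphi F(A)\quad\text{whenever}\quad s<F(A)\le\tfrac12\ \text{ and }\ F(A')=1-(1+\eta)F(A). \tag{2}$$

*Let $0<\lambda\le\eta\varphi/8$.*

*(i) Every $W$-warm $\mu$ satisfies $d_{TV}(\mu P^k,F)\le(W-1)s+\sqrt W(1-\lambda)^k$.*

*(ii) Suppose that $s=0$ and that $P(x,\cdot)\ge2\lambda\nu_x$ for all $x$, where $\nu_x$ is a Markov kernel and every $\nu_x$ is $W$-warm. Then every $\mu$ satisfies $d_{TV}(\mu P^k,F)\le2\sqrt W(1-\lambda)^k$.*

**Proof**

(i) Put $\mu_k=\mu P^k$. We show by induction on $k$ that for all $A$

$$|\mu_k(A)-F(A)|\le(W-1)s+(1-\lambda)^k\sqrt{W\min\{F(A),1-F(A)\}}. \tag{3}$$

Passing to the complement, we may assume $p:=F(A)\le1/2$. Warmness gives $|\mu_k(A)-p|\le\min\{(W-1)p,1\}\le\sqrt{Wp}$. This proves (3) when $k=0$ and when $p\le s$.

Let $p>s$. Put $g(x)=P(x,A)$, $A_u=\{g>u\}$ and $y(u)=F(A_u)$. Then

$$\mu_{k+1}(A)=\int_0^1\mu_k(A_u)\,du,\qquad p=\int_0^1y(u)\,du .$$

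Applying (3) to the sets $A_u$, we see that it suffices to prove

$$\int_0^1\sqrt{y(u)}\,du\le(1-\lambda)\sqrt p. \tag{4}$$

Let $r=(1+\eta)p$. Since $F$ has no atoms, there are a number $\theta$ and a set $E$ with $\{g>\theta\}\subseteq E\subseteq\{g\ge\theta\}$ and $F(E)=r$. Each $A_u$ contains $E$ or is contained in it. So by (2),

$$\int_0^1(y(u)-r)_+\,du=\int_0^1F(A_u\setminus E)\,du=Q(S\setminus E,A)\ge\varphi p .$$

The tangents to the square root at $p$ and at $r$ give, for all $y\ge0$,

$$\sqrt y\le\sqrt p+\frac{y-p}{2\sqrt p}-\Big(\frac1{2\sqrt p}-\frac1{2\sqrt r}\Big)(y-r)_+ .$$

The last coefficient is at least $\eta/(8\sqrt p)$, because $1-(1+\eta)^{-1/2}\ge\eta/4$. Integration over $u$ proves (4).

(ii) Realize each step by an independent coin toss. With probability $2\lambda$ the next point is drawn from $\nu_x$, and otherwise from the remaining part of $P(x,\cdot)$. Given that the first success occurs at step $j$, the $j$-th point has a $W$-warm distribution. By (i), the distance after $k$ steps is at most

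$$(1-2\lambda)^k+\sqrt W\sum_{j=1}^k2\lambda(1-2\lambda)^{j-1}(1-\lambda)^{k-j}.$$

The sum equals $2[(1-\lambda)^k-(1-2\lambda)^k]$, which gives the claim. ∎

If $P(x,\cdot)\ge\delta F$, then (2) holds with $s=0$, $\eta=1/2$ and $\varphi=\delta/4$, and we may take $\nu_x=F$. So Theorem 2.1 contains the convergence criterion of [Romeijn & Smith, 1989, Theorem 2.5].

For lower bounds we will use regions with two components. Given disjoint open sets $A,A'$, let $q(A,A')$ be the probability that the line through a uniform point of $A$, in an independent uniform direction, meets $A'$.

**Lemma 2.2** *Let $f$ be uniform on $S=A\cup A'$, let $s=F(A)$, and let $2\le W\le1/s$. There is a $W$-warm $\mu$ such that every line walk for $f$ satisfies*

$$d_{TV}(\mu P^k,F)\ge(W-1)s\,\big(1-2k\,q(A,A')\big).$$

**Proof**

Let $\mu$ equal $WF$ on $A$ and a multiple of $F$ on $A'$. Since every $\mu P^j$ is $W$-warm, a mass of at most $Wsq(A,A')$ leaves $A$ in each step. Hence $\mu P^k(A)-s\ge(W-1)s-kWsq(A,A')$. Finally, $W\le2(W-1)$. ∎

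## 3 Regions inside a ball

Let $B$ be the open unit ball and $U$ the uniform distribution on it. Any other ball reduces to this one by translation and scaling. Throughout this section $M>1$ and $N=(n+1)/2$, so that $2\le N\le2n/3$.

### 3.1 Caps

Let $\sigma$ denote the uniform distribution on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$. Its first coordinate has density $c_d(1-u^2)^{(d-2)/2}$, where $c_d=C_d/C_{d+1}$. The numbers $c_d$ increase and satisfy $c_dc_{d+1}=d/(2\pi)$. Therefore

$$\frac{d-1}{2\pi}\le c_d^2\le\frac d{2\pi}\qquad(d\ge2).$$

We will use the theorem of Archimedes: the projection of $\mathbb S^{n+1}$ onto the first $n$ coordinates maps $\sigma$ to $U$. In particular, with $c=c_{n+1}\ge\sqrt{n/(2\pi)}$,

$$y=\int_{t(y)}^1w(u)\,du,\qquad w(u)=c(1-u^2)^{N-1}.$$

**Lemma 3.1** *Let $0<y\le1/2$ and $t=t(y)$. Then*

$$\frac cN(1+t)^{N-1}(1-t)^N\le y\le\frac cN2^{N-1}(1-t)^N, \tag{5}$$

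$$y\le\tfrac12(1-t)(1-t^2)^{N-1},\qquad 2Nty\le(1-t^2)w(t). \tag{6}$$

*Moreover, for all $0<y<1$,*

$$\Big|\frac d{dy}N\log(1\pm t(y))\Big|\le\frac{\sqrt n}{\min\{y,1-y\}}. \tag{7}$$

**Proof**

For (5), use $1+t\le1+u\le2$ in the integral defining $y$. For the first part of (6), substitute $u=t+(1-t)v$ and use $1-u=(1-t)(1-v)$ and $1+u\le(1+t)(1+v)$. For the second part, use $ty\le\int_t^1uw(u)\,du$.

By (6) and symmetry, $\min\{y,1-y\}\le(1-|t|)w(t)/(2c)$ for all $y$. Since $t'(y)=-1/w(t)$ and $N/(2c)\le\sqrt n$, this gives (7). ∎

**Lemma 3.2** *For $0\le s\le s'\le1/2$ we have $\Gamma(M,s')\le4\,\Gamma(M,s)$. If $s>0$, we also have $\Gamma(M,s)\le(s'/s)^{\sqrt n}\,\Gamma(M,s')$.*

**Proof**

Write $a=t(s/M)$ and $b=t((1-s)/M)$. Note that $a\ge|b|$. The second claim follows from (7) applied to $1+a$, because $1-b$ decreases with $s$.

The function $(1+u)w(u)$ decreases on $[1/n,1]$, and $w$ decreases on $[0,1]$. Hence

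$$(1+a)w(a)\le(1+1/N)(1+|b|)w(b).$$

For $H(s)=(1-s)(1+a)\Gamma(M,s)$ we obtain

$$\frac{H'(s)}{H(s)}=-\frac1{1-s}-\frac{N+1}{M(1+a)w(a)}+\frac N{M(1-b)w(b)}
\le-\frac1{1-s}+\frac N{Mw(b)}\Big(\frac1{1-b}-\frac1{1+|b|}\Big).$$

The last term vanishes if $b\le0$. If $b>0$, it is at most $1/(1-s)$ by the second part of (6). So $H$ is nonincreasing. The first claim follows because $1/2\le(1-s)(1+a)\le2$. ∎

The next identity is a form of Newton's shell theorem. We will use it with $d=n+1$ for the upper bound and with $d=n-1$ for the lower bound.

**Lemma 3.3** *Let $d\ge2$ and $a,b\in[-1,1]$ with $a+b\ge0$. On $\mathbb S^d$,*

$$\int_{\xi_1<-a}\int_{\xi_1'>b}\|\xi-\xi'\|^{2-d}\,d\sigma(\xi')\,d\sigma(\xi)=\Big(\frac{2c_d}d\Big)^2\big[(1-a)(1-b)\big]^{d/2}.$$

**Proof**

Write $\xi=(u,\sqrt{1-u^2}\,\omega)$ and $\xi'=(v,\sqrt{1-v^2}\,\omega')$, where $u<v$ and $\omega,\omega'\in\mathbb S^{d-1}$. Expanding the squares shows that $\|\xi-\xi'\|=\|r\omega-R\omega'\|$, where

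$$r^2=(1+u)(1-v)<R^2=(1-u)(1+v).$$

The function $x\mapsto\|x-R\omega'\|^{2-d}$ is harmonic in the ball of radius $R$ in $\mathbb R^d$. Its average over $x=r\omega$ is therefore $R^{2-d}$. After multiplying by the densities of $u$ and $v$, the integral becomes

$$c_d^2\int_{-1}^{-a}(1+u)^{(d-2)/2}\,du\int_b^1(1-v)^{(d-2)/2}\,dv ,$$

which has the stated value. ∎

### 3.2 Upper bound

We now bound the interaction between two arbitrary sets from below. This plays the role that reverse hypercontractivity plays on the discrete cube in [Mossel et al., 2006].

We use the rearrangement inequality of [Baernstein & Taylor, 1976]: if $\kappa$ is bounded and nonincreasing, then $\int_E\int_{E'}\kappa(\|\xi-\xi'\|)\,d\sigma\,d\sigma$ does not decrease when $E,E'\subseteq\mathbb S^d$ are replaced by concentric caps of the same measures.

**Lemma 3.4** *Let $g,h:B\to[0,1]$ have $U$-integrals $y$ and $y'$, with $y+y'\le1$. Then*

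$$\iint\frac{g(x)h(x')}{\|x-x'\|^{n-1}}\,dU(x)\,dU(x')\ge\frac{c^2}{N^2}\big[(1-t(y))(1-t(y'))\big]^N .$$

**Proof**

Lift $g$ and $h$ to $\mathbb S^{n+1}$ by the projection of Archimedes. The projection does not increase distances. So the left side is at least

$$\iint g(\xi)h(\xi')\kappa(\|\xi-\xi'\|)\,d\sigma\,d\sigma,\qquad\kappa(r)=\min\{r^{1-n},j\},$$

for every $j$.

This expression is linear in $g$. Among functions with values in $[0,1]$ and integral $y$, it is minimized by an indicator function. We may thus replace $g$, and then $h$, by indicators of sets $E,E'$ of measures $y,y'$.

The integral $\int\kappa(\|\xi-\xi'\|)\,d\sigma(\xi')$ does not depend on $\xi$. Applying the rearrangement inequality to $E$ and the complement of $E'$ therefore shows that the expression is smallest for the opposite caps $\{\xi_1<-t(y)\}$ and $\{\xi_1'>t(y')\}$. Let $j\to\infty$ and apply Lemma 3.3 with $d=n+1$, for which $2-d=1-n$. ∎

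**Theorem 3.5** *Let $S\subseteq B$ and $f\le M/\mathrm{vol}(B)$. Every Random Walk for $f$ has the following properties.*

*(i) For $0\le s\le1/2$, $W\ge2$ and every $W$-warm $\mu$,*

$$d_{TV}(\mu P^k,F)\le(W-1)s+\sqrt W\exp\Big(-\frac k{500\,n^{5/2}\,\Gamma(M,s)}\Big).$$

*(ii) For every initial distribution $\mu$ on $S$,*

$$d_{TV}(\mu P^k,F)\le2n^{n/4}\exp\Big(-\frac k{500\,n^{5/2}\,\Gamma(M,0)}\Big).$$

**Proof**

Since $r_S\le2$ and $C_n=n\,\mathrm{vol}(B)$, condition (1) gives

$$P(x,dy)\ge\frac{f(y)\,dy}{2nM\|x-y\|^{n-1}}. \tag{8}$$

Let $h=f\,\mathrm{vol}(B)/M$. Then $0\le h\le1$ and $dF=Mh\,dU$.

(i) Take $\eta=1/(2\sqrt n)$, and let $A,A'$ be as in (2). Put $p=F(A)$ and $y'=F(A')/M$. By (8) and Lemma 3.4, applied to $h1_A$ and $h1_{A'}$,

$$Q(A',A)\ge\frac{Mc^2}{2nN^2}\big(1-t(p/M)\big)^N\big(1-t(y')\big)^N .$$

The first part of (6) gives

$$M\big(1-t(p/M)\big)^N\ge2p\,\big(1+t(p/M)\big)^{-N}.$$

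The interval from $y'$ to $(1-p)/M$ has length $\eta p/M$, and $\min\{y,1-y\}\ge p/(2M)$ on it. So (7) gives

$$\big(1-t(y')\big)^N\ge e^{-1}\big(1-t((1-p)/M)\big)^N .$$

Combining these estimates with $c^2\ge n/(2\pi)$ and Lemma 3.2, we find

$$Q(A',A)\ge\frac p{2\pi eN^2\,\Gamma(M,p)}\ge\frac p{31n^2\,\Gamma(M,s)} .$$

Theorem 2.1(i) now applies with $\lambda=1/(500n^{5/2}\Gamma(M,s))$.

(ii) Let $\kappa(r)=\max\{r,2/\sqrt N\}^{1-n}$. By (8), $P(x,\cdot)\ge m(x)\nu_x$, where $\nu_x$ is the distribution proportional to $\kappa(\|x-y\|)f(y)\,dy$ and

$$m(x)=\frac1{2n}\int\kappa(\|x-y\|)h(y)\,dU(y).$$

On $[0,2]$ the ratio of the largest to the smallest value of $\kappa$ is $N^{N-1}\le n^{n/2}$. Hence $\nu_x$ is $n^{n/2}$-warm.

Lift $x$ to a point $\xi\in\mathbb S^{n+1}$, and lift $h$ as before. This does not increase the integral. Since $h$ has integral $1/M$, the lifted integral is smallest when $h$ is the indicator of the cap $\{v>b\}$, where $v=-\langle\xi,\xi'\rangle$ and $b=t(1/M)$.

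Keep only the part $v>b'$, where $1-b'=(1-1/N)(1-b)$. There $\|\xi-\xi'\|^2=2(1+v)\ge4/N$, so

$$m(x)\ge\frac1{2n}\int_{b'}^1\frac{w(v)\,dv}{(2(1+v))^{N-1}}
=\frac c{nN}\Big(\frac{1-b'}2\Big)^N\ge\frac c{4nN\,\Gamma(M,0)}\ge\frac1{7n^{3/2}\,\Gamma(M,0)} .$$

Here we used $(1-1/N)^N\ge1/4$. Now apply Theorem 2.1(ii), with the value of $\lambda$ found in (i) for $s=0$. ∎

### 3.3 Examples (continued)

The quantity $\Gamma$ is attained, up to polynomial factors, by uniform densities on two convex pieces.

**Theorem 3.6** *For $M>1$ and $0<s\le1/2$ there are disjoint open convex sets $A,A'\subset B$ with $U(A)=s/M$, $U(A')=(1-s)/M$ and*

$$q(A,A')\le\frac{200\,n^{3/2}}{\Gamma(M,s)} .$$

**Proof**

Put $a=t(s/M)$ and $b=t((1-s)/M)$, so that $a\ge|b|$ and $a+b>0$. In the first two cases we take the caps $A=\{x\in B:x_1<-a\}$ and $A'=\{x\in B:x_1>b\}$. We will use the bound $(1-1/(2N))^N\ge1/2$.

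*Case 1: $b<-1+1/N$.* Then $\Gamma(M,s)\le(1-1/(2N))^{-N}\le2$, and the claim follows from $q\le1$.

*Case 2: $|b|\le1-1/N$.* Give oriented lines the measure $d\sigma(u)\,dx$, where $u\in\mathbb S^{n-1}$ is the direction and $x\in u^\perp$ the position. Then $\mathrm{vol}(A)\,q(A,A')$ is the integral, over the lines meeting $A'$, of the length of their intersection with $A$.

Describe a line by its entry and exit points $\xi,\xi'\in\mathbb S^{n-1}$. At both points its angle $\theta$ with the normal satisfies $\cos\theta=\|\xi-\xi'\|/2$. In terms of surface measure, $dx=\cos\theta\,d\xi$ and $d\sigma(u)=\cos\theta\,d\xi'/(C_n\|\xi-\xi'\|^{n-1})$. So the measure on lines is

$$\tfrac14C_n\|\xi-\xi'\|^{3-n}\,d\sigma(\xi)\,d\sigma(\xi').$$

A line meeting both caps has, for one of its two orientations, $\xi_1<-a$ and $\xi_1'>b$. Its length inside $A$ is

$$\|\xi-\xi'\|\,\frac{-a-\xi_1}{\xi_1'-\xi_1}\le\frac{2(1-a)}{1+b}.$$

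Lemma 3.3 with $d=n-1$ therefore gives

$$\frac sM\,q(A,A')\le\frac{n(1-a)}{1+b}\Big(\frac{2c_{n-1}}{n-1}\Big)^2\big[(1-a)(1-b)\big]^{N-1}\le\frac{[(1-a)(1-b)]^N}{1-b^2},$$

where we used $2n/(\pi(n-1))<1$. By the lower bound on $s/M$ in (5), and since $1-b^2\ge1/N$,

$$q(A,A')\le\frac{N(1+a)}{c(1-b^2)\,\Gamma(M,s)}\le\frac{2N^2}{c\,\Gamma(M,s)}\le\frac{3n^{3/2}}{\Gamma(M,s)} .$$

*Case 3: $b>1-1/N$.* Choose $M_0\in(1,M)$ such that $b_0:=t((1-s)/M_0)=1-1/N$, and put $a_0=t(s/M_0)$. Let $A_0,A_0'$ be the caps of Case 2 for $M_0$. Let $L$ be the linear map that fixes the first coordinate and multiplies the others by $(M_0/M)^{1/(n-1)}$. Then $A=LA_0$ and $A'=LA_0'$ lie in $B$ and have the required volumes.

The direction $u$ of a line meeting $A_0$ and $A_0'$ satisfies $\|Lu\|\ge|u_1|\ge(a_0+b_0)/2\ge1-1/N$. At such directions the map $u\mapsto Lu/\|Lu\|$ of the sphere has Jacobian

$$\frac{\det L}{\|Lu\|^n}\le\frac{M_0}M(1-1/N)^{-2N}\le\frac{16M_0}M .$$

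Hence $q(A,A')\le48n^{3/2}M_0/(M\,\Gamma(M_0,s))$.

Finally, $((1+a)/(1+a_0))^N\le2$, and (5) gives $((1-b_0)/(1-b))^N\le2M/M_0$. Thus $\Gamma(M,s)\le4(M/M_0)\Gamma(M_0,s)$, which completes the proof. ∎

### 3.4 Mixing times

Fix Random Walk 1, or Random Walk 2 with one of the three choices of $\beta$. Consider all open sets $S\subseteq B$ and all densities $f$ with $0<f\le M/\mathrm{vol}(B)$ on $S$. Let $T_W$ be the least $k$ such that $d_{TV}(\mu P^k,F)\le\varepsilon$ for all these $S$ and $f$ and all $W$-warm $\mu$. Define $T_\infty$ in the same way, allowing every $\mu$.

**Theorem 3.7** *Let $n\ge3$, $M>1$, $W\ge2$, $0<\varepsilon\le1/4$ and $s=\varepsilon/(W-1)$. Then*

$$n^{-2}\,\Gamma(M,s)\ \lesssim\ T_W\ \lesssim\ n^{5/2}\log(nW/\varepsilon)\,\Gamma(M,s),$$

$$n^{-3/2}\,\Gamma(M,0)\ \lesssim\ T_\infty\ \lesssim\ n^{5/2}\big(n\log n+\log(1/\varepsilon)\big)\,\Gamma(M,0).$$

*The upper bounds hold for every Random Walk, and the lower bounds for every line walk.*

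**Proof**

Let $\eta=1/(2\sqrt n)$. By Lemma 3.2,

$$\Gamma(M,(1-\eta)s)\le e\,\Gamma(M,s)\qquad\text{and}\qquad\Gamma(M,s)\le e\,\Gamma(M,(1+\eta)s).$$

For the upper bound on $T_W$, use Theorem 3.5(i) with $(1-\eta)s$ in place of $s$, and choose $k$ so that the second term is at most $\eta\varepsilon$. The upper bound on $T_\infty$ is Theorem 3.5(ii).

For the lower bound on $T_W$, take the sets of Theorem 3.6 with $(1+\eta)s$ in place of $s$. The uniform density on their union equals $M/\mathrm{vol}(B)$. Also $W(1+\eta)s\le2(1+\eta)\varepsilon\le1$. By Lemma 2.2 the distance after $k$ steps is at least $(1+\eta)\varepsilon(1-2kq)$, where $q\lesssim n^{3/2}/\Gamma(M,s)$. This exceeds $\varepsilon$ as long as $2kq<\eta/(1+\eta)$.

For $T_\infty$, use Theorem 3.6 and Lemma 2.2 with any $s'\in(0,1/4]$ and $W=1/s'$. The distance exceeds $3/8$ for $k<1/(4q)$. So $T_\infty\ge\Gamma(M,s')/(800n^{3/2})$. Now let $s'\downarrow0$. ∎

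Let $z(y)$ be the number that a standard normal variable exceeds with probability $y$.

**Corollary 3.8** *For fixed $M,W,\varepsilon$ as in Theorem 3.7 and $n\to\infty$,*

$$\log T_W=\frac{\sqrt n}2\Big[z\Big(\frac sM\Big)+z\Big(\frac{1-s}M\Big)\Big]+O(\log n),$$

$$\log T_\infty=\frac n2\log2+\frac{\sqrt n}2\,z\Big(\frac1M\Big)+O(\log n).$$

*If the parameters vary with $n$ and $\log(MW/\varepsilon)=o(n)$, then $T_W=e^{o(n)}$.*

**Proof**

Under $U$, the density of $\sqrt n\,x_1$ is symmetric. It equals the standard normal density times $1+O(1/n)$, uniformly on bounded intervals. Hence $\sqrt n\,t(y)=z(y)+O(1/n)$ for fixed $y\in(0,1)$. Substituting this in $\Gamma$ gives the two expansions.

By (6), $t(s/M)\le\sqrt{\log(M/s)/N}$, and we know that $|t((1-s)/M)|\le t(s/M)$. Hence $\log\Gamma(M,s)\le3\sqrt{N\log(M/s)}$ whenever $\log(M/s)\le N/4$. This proves the last claim. ∎

The coefficient of $\sqrt n$ in $\log T_W$ is positive because $s/M+(1-s)/M<1$.

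## 4 Regions inside a convex body

Now let $S\subseteq K$, where $K$ is a convex body of diameter $D$ with $0$ in its interior. From here on $U$ denotes the uniform distribution on $K$. Let $\|x\|_K=\inf\{r>0:x\in rK\}$, and let $G$ be a standard Gaussian vector. Choose positive numbers $\ell$ and $\vartheta$ such that $\mathbb E\|G\|_K\le\ell$ and

$$\int\exp\Big(\frac{|h-\int h\,dU|}\vartheta\Big)\,dU\le2\qquad\text{for every 1-Lipschitz function }h. \tag{9}$$

**Theorem 4.1** *Let $f\le M/\mathrm{vol}(K)$, $0<s\le1/2$ and $W\ge2$. Put*

$$\rho=4\vartheta\log\frac{4M}s,\qquad\tau=\Big(\frac{\rho^2}{n\ell}\Big)^{1/3},\qquad
\lambda=\frac\tau{700\sqrt n\,DM}\exp\Big(-\frac32(n\ell\rho)^{2/3}\Big).$$

*Then every Random Walk for $f$ and every $W$-warm $\mu$ satisfy $d_{TV}(\mu P^k,F)\le(W-1)s+\sqrt We^{-\lambda k}$.*

**Proof**

We verify (2) with $\eta=1/2$. In this case $F(A')\ge1/4$. The conditional distributions $F_A$ and $F_{A'}$ are therefore both at most $(2M/s)U$.

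By (9) and Jensen's inequality, the mean of a 1-Lipschitz function under either of them is within $\rho/4$ of its mean under $U$. Kantorovich duality gives a coupling of $F_{A'}$ and $F_A$ with expected distance at most $\rho/2$. Condition this coupling on the event that the distance is at most $\rho$, which has probability at least $1/2$. We obtain a pair $(X,Y)$ with $\|X-Y\|\le\rho$, whose marginals are at most $2F_{A'}$ and $2F_A$. Let $g$ and $g'$ be the densities of $X+\tau G$ and $Y+\tau G$, with $G$ independent of $(X,Y)$.

Next we compare (1) with a Gaussian kernel. To the right of its mode, the logarithm of the density of $\|G\|$ has second derivative at least $-2$. So this density is at most $2/\sqrt\pi<\sqrt2$. If $\gamma$ is the density of $\sqrt2\,\tau G$, it follows that $C_n\|x\|^{n-1}\gamma(x)\le1/\tau$. Then (1) gives

$$Q(A',A)\ge\frac{\tau\,\mathrm{vol}(K)}{DM}\int_{A'}\int_A\gamma(x-y)f(y)f(x)\,dy\,dx
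\ge\frac{\tau\,\mathrm{vol}(K)\,F(A)}{16\,DM}\int gg' . \tag{10}$$

By Jensen's inequality,

$$\log\int gg'\ge\int g\log g'=\int g\log g-\int g\log\frac g{g'} .$$

Relative entropy is jointly convex. Hence the last integral is at most $\mathbb E\|X-Y\|^2/(2\tau^2)\le\rho^2/(2\tau^2)$.

Put $R=1+\tau\ell$, so that $\mathbb E\|X+\tau G\|_K\le R$. The relative entropy of $g$ with respect to the probability density

$$\frac{(n/R)^n}{n!\,\mathrm{vol}(K)}\,e^{-n\|x\|_K/R}$$

is nonnegative. Together with $n!\le e\sqrt n\,(n/e)^n$, this gives

$$-\int g\log g\le\log\mathrm{vol}(K)+n\tau\ell+\log(e\sqrt n).$$

Our choice of $\tau$ makes $n\tau\ell+\rho^2/(2\tau^2)=\frac32(n\ell\rho)^{2/3}$. By (10), condition (2) holds with

$$\varphi=\frac\tau{16e\sqrt n\,DM}\exp\Big(-\frac32(n\ell\rho)^{2/3}\Big).$$

Since $256e<700$, Theorem 2.1(i) completes the proof. ∎

The body $K$ is *isotropic* if $U$ has mean zero and identity covariance. Let $\psi_n^2$ be the supremum of the Poincaré constants of isotropic log-concave measures on $\mathbb R^n$. For isotropic $K$ we use the following known facts.

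1. $D\le2(n+1)$ [Kannan et al., 1995].
2. Inequality (9) holds with $\vartheta$ an absolute multiple of $\psi_n$ [Gromov & Milman, 1983].
3. $\mathbb E\|G\|_K\lesssim\psi_n\sqrt{\log n}$ [Bizeul & Klartag, 2025, Corollary 1.7].
4. $\psi_n\lesssim\sqrt{\log n}$ [Klartag, 2023].

**Corollary 4.2** *Let $K$ be isotropic, $S\subseteq K$, $f\le M/\mathrm{vol}(K)$, $W\ge2$ and $0<\varepsilon\le1/4$. From a $W$-warm start, every Random Walk for $f$ is within distance $\varepsilon$ of $F$ after*

$$M\exp\Big(O\big(n^{2/3}\log n\,\log^{2/3}(MW/\varepsilon)\big)\Big)$$

*steps, where the implied constant is absolute.*

**Proof**

Apply Theorem 4.1 with $s=\varepsilon/(2W)$, taking $\vartheta$ and $\ell$ to be absolute multiples of $\sqrt{\log n}$ and $\log n$. Then $1/\tau\lesssim n$ and $D\lesssim n$. These factors and $\log(2\sqrt W/\varepsilon)$ are absorbed in the exponential. ∎

With the recent bound $\psi_n\lesssim1$ (see [Bizeul et al., 2026]), the same proof replaces the factor $\log n$ by $(\log n)^{1/3}$.

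The power $n^{2/3}$ cannot be lowered. The following example is a cube, which becomes isotropic after translation and scaling.

**Theorem 4.3** *Let $0<\delta<1$, and let $f$ be uniform on $S=\{x\in(0,1)^n:|x_1-\frac12|>\delta/2\}$, so that $M=1/(1-\delta)$. There is a 2-warm start from which every line walk for $f$ needs at least $\frac1{12}\exp(\delta n^{2/3}/9)$ steps to reach distance $1/4$.*

**Proof**

Let $A$ be the component of $S$ with $x_1<1/2$, and $A'$ the other component. Let $X$ be uniform on $A$, and represent the direction by $G$. If the line meets $A'$, then $X+\delta G/G_1$ lies in the cube, by convexity. Given $G$, this has probability at most

$$\prod_{i=2}^n\Big(1-\delta\frac{|G_i|}{|G_1|}\Big)_+\le\exp\Big(-\frac\delta{|G_1|}\sum_{i=2}^n|G_i|\Big).$$

For $0\le r\le1$ we have $\mathbb Ee^{-r|G_2|}\le1-\frac12(1-e^{-r/2})\le e^{-r/6}$, since $\Pr\{|G_2|\ge1/2\}\ge1/2$. Treating the event $|G_1|>n^{1/3}$ separately, we obtain

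$$q(A,A')\le2e^{-n^{2/3}/2}+e^{-(n-1)\delta n^{-1/3}/6}\le3e^{-\delta n^{2/3}/9}.$$

Now use Lemma 2.2 with $s=1/2$ and $W=2$. ∎
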